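# Omniprediction with Curved Losses: Sample Complexity beyond the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An omnipredictor is a single probability forecast that competes with a hypothesis class under every loss in a family. For binary labels and bounded losses, learning one is known to be no harder, up to logarithms, than learning under the hardest single loss. We ask whether this remains true for strongly proper losses. Each such loss alone can be learned to excess risk $\varepsilon$ against $M$ hypotheses from $O(\log M/\varepsilon)$ samples.

In general it does not. Consider $K$ classes and the proper losses whose curvature is bounded above and below and is $\beta$-Hölder, with $\beta\in[0,1]$. We show that the sample complexity of omniprediction has order
$$\frac{\log M}{\varepsilon}+\varepsilon^{-\rho},\qquad \rho=\max\Big\{1,\ \frac{K+1}{2}-2\beta,\ \frac K2-\beta,\ \frac{K-1}{1+\beta}-\frac12\Big\}.$$
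The upper and lower bounds match up to constants, except at five pairs $(K,\beta)$ where they differ by a polylogarithmic factor. For binary labels, the single-loss rate survives when $\beta>1/4$ and fails when $\beta<1/4$. The lower bound $\varepsilon^{-\rho}$ needs only two hypotheses. It implies that omniprediction for all bounded proper losses requires $\Omega(\varepsilon^{-(K-3/2)})$ samples.

## 1 Introduction

A probability forecast is often trained before anyone knows how it will be used. Each user acts on it according to their own costs, and so evaluates it with their own proper loss. Omniprediction asks for one forecast that serves all of these users. Under each loss, the forecast should do nearly as well as the hypothesis that is best for that loss.

The basic statistical question is how many additional samples this requirement costs. Existing answers mostly concern the regime in which excess risk decays as $n^{-1/2}$. Many losses are easier than that. The squared loss, for example, admits excess risk of order $\log M/n$ against any $M$ hypotheses, with no assumption on the distribution.

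This paper determines the cost of omniprediction for such losses. The cost can be polynomial in $1/\varepsilon$, even when every loss in the family is arbitrarily close to the squared loss. It is additive, and it depends on the regularity of the losses and the number of classes but not on $M$.

### 1.1 Literature review

Omnipredictors were introduced by Gopalan et al. (2022). Gopalan et al. (2023) showed that it suffices for the forecast residual to be nearly uncorrelated with suitable test functions. For binary labels, Okoroafor, Kleinberg and Kim (2025) obtained sample complexity $\widetilde O(\log M/\varepsilon^2)$ for broad families that include all bounded proper losses. This matches the cost of one worst-case loss. Gibbs and Tibshirani (2025) and Noarov and Roth (2026) obtained the square-root rate with deterministic predictors.

For $K$ classes, Hu, Tian and Yang (2026) give omnipredictors with sample complexity about $\varepsilon^{-(K+1)}$. Bateni et al. (2026) ask whether a quadratic bound is possible for every fixed $K$, in a model built on linear scores that we do not treat.

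Fast rates for one curved loss are classical (Tsybakov, 2003; Juditsky, Rigollet and Tsybakov, 2008; Audibert, 2009). Two lines of work obtain fast rates for many losses at once.

The first uses a weaker benchmark. U-calibration (Kleinberg et al., 2023) compares only with constant forecasts. There, Luo, Senapati and Sharan (2024) prove logarithmic regret for all Lipschitz proper losses, so serving many losses costs nothing.

The second uses a stronger benchmark, in which the comparator may change with the forecast value. Luo, Senapati and Sharan (2025) obtain swap regret $\widetilde O(T^{1/3})$ for smooth proper losses. Okoroafor (2026) obtains the swap-agnostic rate $\widetilde O((\log M/n)^{2/3})$ for convex Lipschitz proper losses, and this is tight for that benchmark.

To our knowledge, the ordinary benchmark has remained unresolved between these two. Lower bounds for swap comparators do not apply to it, and upper bounds for constant comparators do not extend to it.

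### 1.2 Main results

A smooth proper loss for binary labels is determined by its curvature $\phi''$, which is constant for the squared loss. The following two families illustrate our results.

*Example 1.* All proper losses with $1\le\phi''\le1.01$.

*Example 2.* The losses of Example 1 for which $\phi''$ is also $0.01$-Lipschitz.

Take two hypotheses. Each loss in either family can be learned from $O(1/\varepsilon)$ samples. Omniprediction takes $\Theta(1/\varepsilon)$ samples in Example 2, but $\Theta(\varepsilon^{-3/2})$ samples in Example 1.

Between the examples, suppose that $\phi''$ is $\beta$-Hölder. For $\beta<1/4$, the sample complexity is
$$\Theta\Big(\frac{\log M}{\varepsilon}+\varepsilon^{-(3/2-2\beta)}\Big),$$
and for $\beta>1/4$ it is $\Theta(\log M/\varepsilon)$. Theorem 2.1 gives the upper bound for every number of classes, and Theorem 4.3 gives the lower bound.

For comparison, we also treat the other standard source of fast rates, a margin condition. There omniprediction costs at most a logarithmic factor (Proposition 2.4).

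### 1.3 Overview of the analysis

We describe the three ideas for binary labels. The calculations in this subsection are informal.

**A rough loss can favor either hypothesis.** Divide the forecast range into $m\asymp1/r$ bands of width $r$. Suppose that a baseline forecast is miscalibrated by $\pm s$ in each band, with unknown signs. Let two hypotheses shift the baseline up and down by about $r$. A loss can raise its curvature by $r^\beta$ in the bands where the upward shift helps, and another loss can do the opposite. Each hypothesis then gains $r^{1+\beta}s$ under its own loss and pays $r^2$ for its shift. The baseline has regret of order $\varepsilon$ when $r\asymp\sqrt\varepsilon$ and $s\asymp r^{1-\beta}$.

**The learner can respond without identifying the signs.** Identifying them takes $m/s^2$ samples. Long before that, a heavily shrunk correction already lowers the squared loss by about $ns^4/m$. This gain offsets the regret once
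$$n\asymp \varepsilon m/s^4\asymp\varepsilon^{-(3/2-2\beta)}.$$
The fourth power is the source of the threshold $\beta=1/4$.

**Each successful correction makes the remaining problem easier.** A corrected forecast may be exposed to other losses, so corrections have to be repeated. However, a forecast that beats every hypothesis in squared loss has slack. We can therefore double the tolerance after each correction, and the sample sizes of the rounds form a geometric series.

### 1.4 Further related work

Our fitting step is defensive forecasting (Vovk, Takemura and Shafer, 2005), in the supermartingale form of Chernov et al. (2010). Second-order residual guarantees also underlie Okoroafor (2026). Alternating between audits and squared-loss improvements goes back to multicalibration (Hébert-Johnson et al., 2018), and profiting from another forecast's miscalibration is the theme of Foster and Hart (2023).

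Our correction is a shrinkage estimator in the sense of James and Stein (1961). Fourth-power effects are familiar from quadratic functionals (Bickel and Ritov, 1988) and calibration testing (Lee et al., 2023). Two devices are adapted from distribution testing: normalizing by empirical cell masses, and hiding light cells among heavy ones (Valiant, 2011; Diakonikolas and Kane, 2016).

Section 2 sets up the problem and states the results. Section 3 proves the upper bound, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Model, Assumptions, and Main Results

### 2.1 Model

Fix $K\ge2$, put $D=K-1$, and let $\Delta=\{a\in\mathbb R_+^D:\sum_la_l\le1\}$. The label $Y$ is one of the vertices $0,\mathbf e_1,\dots,\mathbf e_D$. We write $|\cdot|$ for the Euclidean norm and $\Pi$ for the projection onto $\Delta$. The diameter of $\Delta$ is at most $\sqrt2$.

The feature $X$ lies in $[0,1]$, and the law of $(X,Y)$ is arbitrary. Every standard Borel feature space embeds in $[0,1]$, so this is not a restriction. The class $H$ consists of at most $M$ measurable maps $[0,1]\to\Delta$, where $M\ge2$.

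A *predictor* is a measurable function $p(Z)\in\Delta$ of $Z=(X,U)$, where $U$ is an independent uniform variable on $[0,1]$. It is *deterministic* if it ignores $U$. Learners receive i.i.d. examples and may use internal randomness. We write
$$\|f\|^2=\mathbb E|f(Z)|^2,\qquad R(p)=\mathbb E|Y-p(Z)|^2.$$

A potential $\phi$ that is convex on $\Delta$ defines a proper loss and an excess risk:
$$\ell_\phi(a,y)=\phi(y)-\phi(a)-\nabla\phi(a)\cdot(y-a),\qquad \mathcal E_\phi(p,h)=\mathbb E\big[\ell_\phi(p(Z),Y)-\ell_\phi(h(X),Y)\big].$$

### 2.2 An assumption on the curvature

**Assumption 1 (Hölder curvature).** Fix $\beta\in[0,1]$ and $L>0$. The family $\Phi$ consists of all $\phi\in C^2(\mathbb R^D)$ such that

- (a) $I\preceq\nabla^2\phi\preceq(1+L)I$ on $\Delta$;
- (b) $\|\nabla^2\phi(a)-\nabla^2\phi(b)\|_{\rm op}\le L|a-b|^\beta$ for all $a\ne b$.

Define
$$\operatorname{Reg}(p)=\sup_{\phi\in\Phi}\max_{h\in H}\mathcal E_\phi(p,h).$$
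Let $n^*(\varepsilon,M)$ be the least sample size for which every class of at most $M$ hypotheses has a learner that, under every distribution, attains $\operatorname{Reg}(p)\le\varepsilon$ with probability at least $2/3$. Throughout, constants depend only on $(K,\beta,L)$.

### 2.3 Main sample complexity bounds

Set
$$\rho=\max\Big\{1,\ \frac D2+1-2\beta,\ \frac{D+1}2-\beta,\ \frac D{1+\beta}-\frac12\Big\}.\tag{2.1}$$
Call $(K,\beta)$ *critical* if it is one of $(2,\frac14)$, $(3,\frac12)$, $(4,\frac12)$, $(4,1)$, $(5,1)$. Let $\Lambda(\varepsilon)=\log^4(e+1/\varepsilon)$ at critical pairs, and $\Lambda(\varepsilon)=1$ otherwise.

**Theorem 2.1 (Upper bound).** For $\varepsilon\in(0,1]$ and $\delta\in(0,1/3]$, there is a learner that uses at most
$$C\Big(\frac{\log(M/\delta)}{\varepsilon}+\varepsilon^{-\rho}\Lambda(\varepsilon)\log\frac1\delta\Big)$$
samples and attains $\operatorname{Reg}(p)\le\varepsilon$ with probability at least $1-\delta$. If the law of $X$ has no atoms, $p$ can be taken deterministic.

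Theorem 4.3 shows that $n^*(\varepsilon,M)\ge c(\log M/\varepsilon+\varepsilon^{-\rho})$ for small $\varepsilon$. Evaluating (2.1) gives two consequences, both for small $\varepsilon$.

**Corollary 2.2 (Binary labels).** Let $K=2$. If $\beta<1/4$, then $n^*(\varepsilon,M)\asymp\log M/\varepsilon+\varepsilon^{-(3/2-2\beta)}$. If $\beta>1/4$, then $n^*(\varepsilon,M)\asymp\log M/\varepsilon$.

**Corollary 2.3 (Bounded curvature).** If $\beta=0$, then
$$n^*(\varepsilon,M)\asymp\frac{\log M}{\varepsilon}+\varepsilon^{-\max\{(K+1)/2,\ K-3/2\}}.$$
In particular, omniprediction for all $[0,1]$-valued proper losses requires $\Omega(\varepsilon^{-(K-3/2)})$ samples, even with two hypotheses.

The last statement holds because $0\le\ell_\phi\le1+L$. One bounded loss with two hypotheses needs only $O(\varepsilon^{-2})$ samples. The binary equivalence between one loss and all losses therefore fails for every $K\ge4$.

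Margin conditions behave differently. For $K=2$ and $t\in(0,1)$, let $\ell^t(a,y)=(t-y)(\mathbf 1\{a>t\}-y)$ be the cost-sensitive classification loss, with excess risk $\mathcal E^t$.

**Proposition 2.4 (Margin conditions).** Let $H$ be $\{0,1\}$-valued, let $\delta\le1/3$, and put $\kappa=\log(Mn/\delta)/n$. From $n$ samples one can learn a predictor $p$ such that, with probability at least $1-\delta$, for all $t\in(0,1)$ and $h\in H$,
$$\mathcal E^t(p,h)\le C\sqrt{\kappa\,\mathbb P(\mathbf 1\{p>t\}\ne h)}+C\kappa.$$
Hence the excess risk is $O(\kappa^{(1+\alpha)/(2+\alpha)})$ at every $t$ for which the Bayes classifier lies in $H$ and $\mathbb P(|\mathbb E[Y|X]-t|\le x)=O(x^\alpha)$.

The proof is in Appendix B.

### 2.4 Proof roadmap

**Step 1: Excess risk is a residual correlation minus a squared distance.** Expanding the definition of the loss gives
$$\ell_\phi(a,y)-\ell_\phi(b,y)=(y-a)\cdot(\nabla\phi(b)-\nabla\phi(a))-\big[\phi(a)-\phi(b)-\nabla\phi(b)\cdot(a-b)\big].$$
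The bracket is at least $|a-b|^2/2$ on $\Delta$. Write $\xi=Y-p(Z)$ and $\langle\xi,f\rangle=\mathbb E[\xi\cdot f(Z)]$. Then
$$\mathcal E_\phi(p,h)\le\langle\xi,\nabla\phi(h)-\nabla\phi(p)\rangle-\tfrac12\|h-p\|^2.\tag{2.2}$$

**Step 2: Fitting controls the coarse part of the loss.** We approximate $\nabla\phi$ by an element of a finite net. Section 3.1 makes the corresponding correlations small.

**Step 3: Fine-scale correlation yields a squared-loss improvement.** Section 3.2 expands the rest of $\nabla\phi$ in localized functions. Section 3.3 shows that if these correlate strongly with the residual, a shrunk correction lowers $R$.

**Step 4: Improvements are repeated with a doubling tolerance.** Section 3.4 alternates fitting and correction until no correction is accepted.

## 3 Proof of the Upper Bound

### 3.1 Fitting a finite family of tests

The next lemma runs an online forecaster through the sample in *sorted* order. Sorting turns the online guarantee into a guarantee for a single predictor, with no averaging over iterates.

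**Lemma 3.1 (Fitting).** Let $\mathcal F$ be a finite set of measurable maps $f:[0,1]^2\times\Delta\to\mathbb R^D$, continuous in the $\Delta$ argument, with $|f|\le1/4$. From $n$ samples one can construct $p$ such that, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$\mathbb E\big[(Y-p(Z))\cdot f(Z,p(Z))\big]\le4\,\mathbb E|f(Z,p(Z))|^2+\frac4n\log\frac{2|\mathcal F|}{\delta}.$$

*Proof.* The left side is at most $1/2$, so we may assume $n\ge6\log(2/\delta)$. Draw $N\sim\mathrm{Poisson}(n/2)$ and use $N$ examples, each with its own uniform variable. The event $N>n$ has probability at most $e^{-n/6}\le\delta/2$. We count it as a failure and analyze the construction with $N$ unrestricted.

Sort the examples $(Z_i,Y_i)$ lexicographically by $Z_i$, and set $W_0(f)=1$. Given weights $W_i$, let $G_i(z,a)=\sum_fW_i(f)f(z,a)$. By Brouwer's theorem, the map $a\mapsto\Pi(a+G_i(z,a))$ has a fixed point $p_i(z)$. The measurable maximum theorem lets us select it measurably. It satisfies
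$$(y-p_i(z))\cdot G_i(z,p_i(z))\le0\qquad\text{for all }y\in\Delta.$$
Update
$$W_{i+1}(f)=W_i(f)\big[1+(Y_{i+1}-p_i(Z_{i+1}))\cdot f(Z_{i+1},p_i(Z_{i+1}))\big].$$
The weights stay positive and their sum does not increase. Hence $W_N(f)\le|\mathcal F|$.

Output $p(z)=p_{i(z)}(z)$, where $i(z)$ counts the examples that strictly precede $z$. Put $\omega_f(z,y)=(y-p(z))\cdot f(z,p(z))$, so that $|\omega_f|\le1/2$.

Assign to $z=(x,u)$ the time $T(z)=\mathbb P(X<x)+u\,\mathbb P(X=x)$. The map $T$ is nondecreasing in the lexicographic order, and $T(Z)$ is uniform. The examples thus form a marked Poisson process of rate $n/2$ on $[0,1]$, whose time order is almost surely the sorted order. Up to null sets, $\omega_f$ is predictable for this process.

For a Poisson process with finite intensity $\nu$ and a bounded predictable integrand $g$, the exponential formula states that
$$\mathbb E\exp\Big(\sum_ig(\text{point }i)-\int(e^g-1)\,d\nu\Big)=1$$
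(Brémaud, 1981, Ch. VIII). Taking $g=-\log(1+\omega_f)$ gives
$$\mathbb E\Big[W_N(f)^{-1}\exp\Big(\frac n2\,\mathbb E_{Z,Y}\frac{\omega_f}{1+\omega_f}\Big)\Big]=1.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$\frac n2\,\mathbb E_{Z,Y}\frac{\omega_f}{1+\omega_f}\le\log\frac{2|\mathcal F|^2}{\delta}\qquad\text{for all }f.$$
The claim follows from $\omega_f/(1+\omega_f)\ge\omega_f-2\omega_f^2$ and $\omega_f^2\le2|f|^2$. ∎

If $X$ has no atoms, the same proof works with $U\equiv0$. Nothing else in this section needs $U$ to be random, which gives the last sentence of Theorem 2.1.

For one fixed $\phi$, apply the lemma to the tests $\gamma(\nabla\phi(h(x))-\nabla\phi(a))$ with a small constant $\gamma$. By (2.2), this recovers the single-loss sample size $O(\log(M/\delta)/\varepsilon)$.

### 3.2 Decomposing the loss by scale

Write $r_j=2^{-j}$ and $m_j=r_j^{-D}$. The following approximation lemma is proved in Appendix A.

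**Lemma 3.2 (Decomposition).** There are a constant $A\ge1$ and, for each $j\ge0$, maps $\psi_i:\Delta\to\mathbb R^D$ indexed by $i\in\mathcal I_j$, with the following properties.

(i) We have $|\mathcal I_j|\le Am_j$. Each $\psi_i$ with $i\in\mathcal I_j$ is bounded by $1/2$ and is $(A/r_j)$-Lipschitz. At most $A$ of them are nonzero at any point.

(ii) For each $j_0\ge0$, there is a set $\mathcal G$ of $(1+L)$-Lipschitz maps on $\Delta$ with $\log|\mathcal G|\le Am_{j_0}$, such that every $\phi\in\Phi$ and $J\ge0$ admit a decomposition
$$\nabla\phi-\nabla\phi(0)=g+\sum_{j=j_0}^J\sum_{i\in\mathcal I_j}\alpha_i\psi_i+g_{\rm rem}\quad\text{on }\Delta.$$
Here $g\in\mathcal G$, $|\alpha_i|\le Ar_j^{1+\beta}$ for $i\in\mathcal I_j$, and $|g_{\rm rem}|\le Ar_J^{1+\beta}$.

Fix a tolerance $\tau\in(0,2]$. Let $n=\lceil C_0\tau^{-\rho}\Lambda(\tau)\rceil$, where $C_0\ge2^\rho$ will be chosen later. Then $n\tau\ge1$.

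Let $j_0$ be the least $j\ge0$ with $m_j\ge n\tau$. Let $J$ be the least $j\ge0$ with $3Ar_j^{1+\beta}\le\tau/40$. Thus $m_{j_0}\le2^Dn\tau$ and $r_J\asymp\tau^{1/(1+\beta)}$. Sums over $j$ run from $j_0$ to $J$. If $j_0>J$, they are empty and no correction will be needed.

Define
$$b_j=\min\Big\{1,\frac{\sqrt\tau}{r_j}\Big\},\qquad \zeta_j=\frac{b_j^2}{m_j}+\frac1n,\qquad V_j=\frac{b_j^2}{n\zeta_j},$$
$$w_j=r_j^{1+\beta}(m_j\zeta_j)^{1/2}(\tau V_j)^{1/4},\qquad w=\sum_jw_j,\qquad\lambda_j=\frac{w_j}{w}\sqrt{\frac{\tau}{V_j}}.$$
At level $j$, the number $\zeta_j$ will regularize the empirical cell masses, $V_j$ will be the noise in the correction, and $\lambda_j$ will be its shrinkage factor. The number $w_j$ is the amount of correlation that can escape correction.

Since $1/V_j=n/m_j+b_j^{-2}\le3/\tau$, we have
$$\sum_j\lambda_j\le2,\qquad\sum_j\lambda_j\sqrt{V_j}=\sqrt\tau,\qquad\sum_j\frac{r_j^{2+2\beta}m_j\zeta_j}{\lambda_j}=\frac{w^2}{\tau}.\tag{3.1}$$

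The next lemma is the only step of the upper bound that uses the value of $\rho$.

**Lemma 3.3 (Summation).** We have $w\le C\,C_0^{-1/4}\tau$, where $C$ does not depend on $C_0$.

*Proof.* Substituting the definitions gives $(w_j/\tau)^4=n_j/n+(n_j'/n)^2$, where
$$n_j=r_j^{4+4\beta-D}b_j^4\tau^{-3},\qquad n_j'=r_j^{2+2\beta-D}b_j\tau^{-3/2}.$$
Hence $w/\tau\le\sum_{j=0}^J[(n_j/n)^{1/4}+(n'_j/n)^{1/2}]$. Both sequences are geometric on each of the ranges $r_j\ge\sqrt\tau$ and $r_j<\sqrt\tau$. Their orders at the ends of these ranges are as follows.

| $r_j$ | $1$ | $\tau^{1/2}$ | $\tau^{1/(1+\beta)}$ |
|---|---|---|---|
| $n_j$ | $\tau^{-1}$ | $\tau^{-(D/2+1-2\beta)}$ | $\tau^{1-D/(1+\beta)}$ |
| $n'_j$ | $\tau^{-1}$ | $\tau^{-((D+1)/2-\beta)}$ | $\tau^{1/2-D/(1+\beta)}$ |

Every term is therefore at most $C\tau^{-\rho}$. On a range where the common ratio is not one, the sum is within a constant factor of its largest term.

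The ratio is one in three situations:

- $D=4\beta$ or $D=1+2\beta$, with constant value $\tau^{-1}$;
- $D=2+2\beta$, with constant value $\tau^{-3/2}$;
- $D=4+4\beta$, with constant value $\tau^{-3}$.

Such a range has $O(\log(e+1/\tau))$ terms. Its value equals $\tau^{-\rho}$ exactly at the five critical pairs, where $\Lambda$ pays for the number of terms. In all other cases the value is smaller than $\tau^{-\rho}$ by a positive power of $\tau$, which absorbs the logarithm. ∎

### 3.3 Fine-scale correlation can be converted into improvement

Fix a predictor $p$ and a hypothesis $h$. Put
$$v_i=\psi_i(h)-\psi_i(p),\qquad c_i=\langle\xi,v_i\rangle,\qquad\nu_i=\|v_i\|^2,\qquad Q=1+\|h-p\|^2/\tau.$$
By Lemma 3.2(i), $|v_i|\le1$, and at most $2A$ of the $v_i$ of one level are nonzero at any point. Moreover,
$$\sum_{i\in\mathcal I_j}\nu_i\le2A\min\{1,A^2\|h-p\|^2/r_j^2\}\le CQb_j^2.\tag{3.2}$$

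Draw two independent samples of size $n$. Let $\widehat\nu_i$ be the mean of $|v_i|^2$ on the first, and let $\widehat c_i$ be the mean of $\xi\cdot v_i$ on the second. Define the correction
$$\widehat v=\sum_j\lambda_j\widehat v_j,\qquad\widehat v_j=\sum_{i\in\mathcal I_j}\frac{\widehat c_i}{\zeta_j+\widehat\nu_i}\,v_i.$$

**Lemma 3.4 (Correction).** There are positive constants $C_1,\gamma_1,\pi_0$, independent of $C_0$, such that the following holds. If
$$\sum_jr_j^{1+\beta}\sum_{i\in\mathcal I_j}|c_i|>C_1Qw,\tag{3.3}$$
then, with probability at least $\pi_0$, the candidate $q'=\Pi(p+\gamma_1\widehat v)$ satisfies
$$R(p)-R(q')-\|q'-p\|^2\ge3\tau.\tag{3.4}$$

*Proof.* For $i\in\mathcal I_j$, write $N_i=\zeta_j+\nu_i$ and $\widehat N_i=\zeta_j+\widehat\nu_i$. Let
$$S_j=\sum_{i\in\mathcal I_j}c_i^2/N_i,\qquad S=\sum_j\lambda_jS_j.$$

*Step 1: The signal $S$ is large.* By (3.2) and $b_j^2\le m_j\zeta_j$, we have $\sum_{i\in\mathcal I_j}N_i\le CQm_j\zeta_j$. Two applications of Cauchy–Schwarz and (3.1) give
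$$\sum_jr_j^{1+\beta}\sum_{i\in\mathcal I_j}|c_i|\le C\sqrt Q\sum_jr_j^{1+\beta}\sqrt{m_j\zeta_jS_j}\le Cw\sqrt{QS/\tau}.$$
Thus (3.3) implies $S\ge(C_1/C)^2Q\tau$. We take $C_1\ge C$, so that $S\ge Q\tau\ge1/n$. The constants in Steps 2–4 do not depend on $C_1$.

*Step 2: The empirical denominators are well behaved.* Chernoff's bound gives $\mathbb P(\widehat\nu_i<\nu_i/2)\le e^{-n\nu_i/8}$. Since $\zeta_j\ge1/n$, we always have $N_i/\widehat N_i\le1+n\nu_i$. Therefore
$$\mathbb E(N_i/\widehat N_i)^2\le4+\sup_{x\ge0}(1+x)^2e^{-x/8}\le44.\tag{3.5}$$
Jensen's inequality also gives $\mathbb E[1/\widehat N_i]\ge1/N_i$.

*Step 3: The correction has small norm.* We have $\mathbb E\widehat c_i^{\,2}\le c_i^2+2\nu_i/n$. Bounded overlap, independence of the two samples, and (3.5) yield
$$\mathbb E\|\widehat v_j\|^2\le C\sum_{i\in\mathcal I_j}\frac{(c_i^2+2\nu_i/n)\nu_i}{N_i^2}\le C\Big(S_j+\frac{2}{n\zeta_j}\sum_{i\in\mathcal I_j}\nu_i\Big)\le C(S_j+QV_j).$$
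By Minkowski's inequality, Cauchy–Schwarz and (3.1),
$$\big(\mathbb E\|\widehat v\|^2\big)^{1/2}\le C\sum_j\lambda_j\big(\sqrt{S_j}+\sqrt{QV_j}\big)\le C\big(\sqrt{2S}+\sqrt{Q\tau}\big)\le C\sqrt S.\tag{3.6}$$

*Step 4: The correction correlates with the residual.* Let
$$B=\langle\xi,\widehat v\rangle=\sum_j\lambda_j\sum_{i\in\mathcal I_j}c_i\widehat c_i/\widehat N_i.$$
Condition on the first sample. The conditional mean of $B$ is $\sum_j\lambda_j\sum_ic_i^2/\widehat N_i$. By Step 2 and Minkowski's inequality, this variable has mean at least $S$ and second moment at most $44S^2$.

Let $\bar v$ be the conditional mean of $\widehat v$. Then $B$ is the average of $\xi\cdot\bar v$ over the second sample, so its conditional variance is at most $2\|\bar v\|^2/n$. By Jensen's inequality and (3.6), this has expectation at most $CS/n\le CS^2$.

Hence $\mathbb EB\ge S$ and $\mathbb EB^2\le CS^2$. The Paley–Zygmund inequality gives $\mathbb P(B\ge S/2)\ge2\pi_0$ for a constant $\pi_0>0$. By (3.6) and Markov's inequality, there is a constant $C_2$ such that $B\ge S/2$ and $\|\widehat v\|^2\le C_2S$ hold together with probability at least $\pi_0$.

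*Step 5: Take a small step.* The projection is nonexpansive and fixes both $Y$ and $p$. With $\gamma_1=1/(4C_2)$, on the event just described,
$$R(p)-R(q')-\|q'-p\|^2\ge2\gamma_1B-2\gamma_1^2\|\widehat v\|^2\ge\gamma_1S/2.$$
By Step 1, this is at least $3\tau$ when $C_1$ is large enough. ∎

Using Lemma 3.3, we now fix $C_0$ so large that
$$AC_1w\le\tau/40.\tag{3.7}$$

### 3.4 One round, and the doubling argument

A round receives a tolerance $\tau\in(0,2]$, a confidence level $\delta\le1/3$, and a reference predictor $q$. Let $\gamma=1/(32(1+L)^2)$. The round has three stages, each using fresh data.

1. **Fit.** Apply Lemma 3.1, with failure probability $\delta/3$, to the tests
$$\gamma\big(g(h(x))-g(a)\big),\qquad\pm\gamma\big(h(x)-a\big),\qquad\gamma\big(q(z)-a\big),$$
for $g\in\mathcal G$ and $h\in H$. Use $C(m_{j_0}+\log(M/\delta))/\tau$ examples, and call the result $p$.

2. **Propose.** Form the candidate $q'$ of Lemma 3.4 for every $h\in H$, using the same $2n$ examples for all $h$. Do this $\lceil\pi_0^{-1}\log(3/\delta)\rceil$ times independently. If $j_0>J$, propose nothing.

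3. **Validate.** On $C\log(M/\delta)/\tau$ examples, compute for each candidate the empirical mean $\widehat F_{q'}$ of
$$F_{q'}=|Y-p|^2-|Y-q'|^2-\tfrac12|q'-p|^2.$$
Accept any one candidate with $\widehat F_{q'}\ge2\tau$, if there is one.

Because $m_{j_0}\le2^Dn\tau$, the number of examples in a round is at most
$$C\Big(\frac{\log(M/\delta)}\tau+\tau^{-\rho}\Lambda(\tau)\log\frac1\delta\Big).\tag{3.8}$$

**Proposition 3.5 (One round).** With probability at least $1-\delta$, all of the following hold.

- (a) $R(p)\le R(h)+\tau/20$ for every $h\in H\cup\{q\}$.
- (b) $R(h)-R(p)\le\frac54\|h-p\|^2+\tau/20$ for every $h\in H$.
- (c) If $q'$ is accepted, then $R(q')\le R(p)-\tau$.
- (d) If no candidate is accepted, then $\mathcal E_\phi(p,h)\le\frac{3}{40}\tau-\frac14\|h-p\|^2$ for all $\phi\in\Phi$ and $h\in H$.

*Proof.* Each test is $\gamma$ times a function whose norm is at most $(1+L)|h-a|$, for the corresponding $h\in H\cup\{q\}$. Evaluate that function at $a=p$ and call it $f$. Lemma 3.1 and the choice of $\gamma$ give, with probability at least $1-\delta/3$,
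$$\langle\xi,f\rangle\le\tfrac18\|h-p\|^2+\tau/40\qquad\text{for all such }f.\tag{3.9}$$
Parts (a) and (b) follow from the identity $R(p)-R(h)=2\langle\xi,h-p\rangle-\|h-p\|^2$.

Next, $|F_{q'}|\le5|q'-p|\le8$. Bernstein's inequality and a union bound over the candidates give, with probability at least $1-\delta/3$,
$$|\widehat F_{q'}-\mathbb EF_{q'}|\le\tfrac12\|q'-p\|^2+\tau\qquad\text{for all }q'.$$
On this event (c) holds, and every candidate satisfying (3.4) passes validation.

Now condition on $p$. If some $h$ satisfies (3.3), fix one such $h$. By Lemma 3.4, one of its candidates satisfies (3.4) with probability at least $1-\delta/3$. Outside the three failure events, therefore, accepting no candidate implies that (3.3) fails for every $h$.

In that case, write $d=\|h-p\|$ and insert the decomposition of Lemma 3.2 into (2.2). The net element contributes at most $d^2/8+\tau/40$, by (3.9). The localized terms contribute at most $AC_1Qw\le(\tau+d^2)/40$, by (3.7). The remainder contributes at most $2\sqrt2Ar_J^{1+\beta}\le\tau/40$. Adding these and subtracting $d^2/2$ proves (d). ∎

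**Completion of the proof of Theorem 2.1.** Run rounds $k=0,1,\dots$ with $\tau_k=2^k\varepsilon$ and $\delta_k=2^{-k-1}\delta$. Start from any $q_0\in H$. If round $k$ accepts a candidate, use it as $q_{k+1}$. Otherwise, output the fitted predictor $p_k$.

Since $F_{q'}\le2$, no candidate is accepted once $\tau_k>1$. The procedure therefore stops, and every round has $\tau_k\le2$. Summing (3.8) over $k$ gives the stated sample size. With probability at least $1-\delta$, Proposition 3.5 holds in every round.

If the procedure stops in round $0$, then (d) gives $\operatorname{Reg}(p_0)\le\varepsilon$. Suppose that it stops in round $k\ge1$. By (a) and (c), every $h\in H$ satisfies
$$R(p_k)\le R(q_k)+\frac{\tau_k}{20}\le R(p_{k-1})-\frac{\tau_k}2+\frac{\tau_k}{20}\le R(h)-\frac{17}{40}\tau_k.$$
Part (b) then gives $\frac14\|h-p_k\|^2\ge\frac3{40}\tau_k$, and (d) gives $\operatorname{Reg}(p_k)\le0$. ∎

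## 4 Lower bound

We first show that an omnipredictor for two particular hypotheses must beat their midpoint in squared loss. We then bound how much improvement a sample can provide.

### 4.1 A family with two hypotheses

Let $s_0=1/(4K)$. Fix a small $r>0$ and a number $s\in[s_0r^{1-\beta},s_0]$. Choose $m\asymp r^{-D}$ points $\bar p_1,\dots,\bar p_m\in\Delta$ at pairwise distance at least $r$, each giving every class probability at least $2s_0$. Partition the feature space into $m$ intervals, called cells, and let $\bar p$ equal $\bar p_i$ on cell $i$.

A distribution in the family is specified by the cell probabilities and by signs $\sigma_i\in\{-1,0,1\}$. Given cell $i$, the feature is uniform on the cell and the label is independent of it, with mean $\bar p_i+s\sigma_i\mathbf e_1$. Call the distribution *admissible* if the cells with $\sigma_i\ne0$ have total probability at least $1/10$.

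Let $\Psi$ be a smooth function supported in $\{|x|<1/2\}$, with $\Psi(x)=x_1^2/2$ for $|x|\le1/4$. Put $\mu=1+L/2$ and
$$\chi(x)=\theta r^{2+\beta}\sum_i\sigma_i\Psi\Big(\frac{x-\bar p_i}r\Big),\qquad\phi_\pm(x)=\frac\mu2|x|^2\pm\chi(x).$$
The summands have disjoint supports. Thus $\nabla^2\chi$ is bounded by $C\theta r^\beta$ and is $C\theta r^{\beta-1}$-Lipschitz, so its $\beta$-Hölder constant is at most $2C\theta$. Fix a constant $\theta\in(0,1]$ small enough that $\phi_\pm\in\Phi$ for all $r\le1$ and all signs.

The two hypotheses are
$$h_\pm=\bar p\pm a\mathbf e_1,\qquad a=\frac{\theta s_0r}{10\mu}.$$
They do not depend on the distribution.

**Lemma 4.1 (Forced improvement).** There is a constant $c_1>0$ such that, under every admissible distribution, every predictor satisfies
$$\operatorname{Reg}(p)\ge c_1r^{1+\beta}s-\frac\mu2\big(R(\bar p)-R(p)\big).$$

*Proof.* The regret is at least the average of $\mathcal E_{\phi_+}(p,h_+)$ and $\mathcal E_{\phi_-}(p,h_-)$. The loss is linear in the potential, so the terms $\pm\ell_\chi(p,Y)$ cancel in this average.

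On cell $i$ we have $\chi(h_+)=\chi(h_-)$ and $\nabla\chi(h_\pm)=\pm\theta r^\beta\sigma_ia\,\mathbf e_1$. Hence
$$\ell_\chi(h_+,Y)-\ell_\chi(h_-,Y)=-2\theta r^\beta\sigma_ia\,(Y-\bar p_i)\cdot\mathbf e_1,$$
whose conditional mean is $-2\theta r^\beta as\sigma_i^2$. Also, $\frac12(R(h_+)+R(h_-))=R(\bar p)+a^2$. The average is therefore at least
$$\frac\mu2\big(R(p)-R(\bar p)-a^2\big)+\frac{\theta r^\beta as}{10}.$$
Since $s\ge s_0r^{1-\beta}$, we have $\mu a\le\theta r^\beta s/10$. The terms containing $a$ thus sum to at least $\theta r^\beta as/20$, which is a constant multiple of $r^{1+\beta}s$. ∎

**Lemma 4.2 (Limited improvement).** Let $n$ exceed a sufficiently large constant. For every learner that uses $n$ samples, there is an admissible distribution under which, with probability at least $1/2$,
$$R(\bar p)-R(p)\le C\Big(s^4\min\Big\{\frac nm,\frac{n^2}{m^2}\Big\}+\frac{s^2}{\min\{m,n\}}\Big).\tag{4.1}$$

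*Proof. Step 1: Choose the distribution at random.* Let $q=0$ if $m\le2n$, and let $q=n/m$ otherwise. Independently, each cell is *heavy* with probability $q$ and *light* otherwise. A heavy cell has weight $\pi_i=1/n$ and $\sigma_i=0$. A light cell has weight $\pi_i=1/m$ and a uniform sign $\sigma_i=\pm1$.

Cell $i$ has probability $\pi_i/W$, where $W=\sum_i\pi_i\ge1$. Every weight is at most $\pi_*:=1/\min\{m,n\}$.

If $q=0$, the distribution is admissible. If $q>0$, there are at most $3n/2$ heavy cells with probability $1-O(1/n)$. In that case $W\le5/2$ and the light cells have total weight at least $1/4$, so the distribution is again admissible.

Draw $\mathrm{Poisson}(2nW)$ examples and give the first $n$ to the learner. There are enough examples with probability $1-O(1/n)$. If there are not, set $p=\bar p$. Given the parameters, the label counts of different cells are independent, and the total count of cell $i$ has mean $2n\pi_i$. The pairs $(\pi_i,\sigma_i)$ are therefore independent given the data and the learner's randomness. Write $\mathbb E'$ for this conditional expectation.

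*Step 2: Bound the improvement by a posterior quantity.* Let $u_i$ be the mean of $(p-\bar p)\cdot\mathbf e_1$ on cell $i$, clipped to $[-s,s]$. It is determined by the learner's output. By Jensen's inequality,
$$R(\bar p)-R(p)\le G/W,\qquad G=\sum_i\pi_i(2s\sigma_iu_i-u_i^2).$$

Set $\lambda=1/(18s^2\pi_*)$ and $x_i=\lambda\pi_i(2s\sigma_iu_i-u_i^2)$. Then $|x_i|\le1/6$ and $x_i^2\le\lambda\pi_iu_i^2/2$. Using $e^x\le1+x+x^2$ and maximizing over $u_i$,
$$\mathbb E'e^{x_i}\le1+\lambda\Big(2su_i\,\mathbb E'[\pi_i\sigma_i]-\tfrac12u_i^2\,\mathbb E'[\pi_i]\Big)\le\exp(2\lambda s^2\Gamma_i),\qquad\Gamma_i=\frac{\mathbb E'[\pi_i\sigma_i]^2}{\mathbb E'[\pi_i]}.$$
By conditional independence, $G\le2s^2\sum_i\Gamma_i+3/\lambda$ except with probability $e^{-3}$. Markov's inequality then gives, with probability at least $0.9$,
$$G\le40s^2\sum_i\mathbb E\Gamma_i+54s^2\pi_*.\tag{4.2}$$

*Step 3: Evaluate the posterior quantity.* Let $P_+,P_-,P_0$ be the laws of the label counts in cell $i$ when $\sigma_i=1,-1,0$. Put $\kappa=2n/m$. Bayes' rule gives
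$$\mathbb E\Gamma_i=\sum\frac{\big(\frac{1-q}{2m}\big)^2(P_+-P_-)^2}{\frac{1-q}{2m}(P_++P_-)+\frac qnP_0},$$
where the sum is over count vectors.

If $q=0$, then
$$\mathbb E\Gamma_i\le\frac1m\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\frac1m\mathrm{KL}(P_+\|P_-)\le\frac{C\kappa s^2}{m}.$$
The last step uses that every class probability is at least $s_0$.

If $q=n/m$, then $\kappa<1$ and $\mathbb E\Gamma_i\le\frac1{4m}\sum(P_+-P_-)^2/P_0$. For scalar Poisson laws with means $x,y,z$, direct summation gives
$$\sum_k\frac{\mathrm{Poi}_x(k)\,\mathrm{Poi}_y(k)}{\mathrm{Poi}_z(k)}=\exp\frac{(x-z)(y-z)}z.$$
Apply this to each label. Let $\iota\le1/s_0$ be the sum of the reciprocal probabilities of the labels $0$ and $\mathbf e_1$ under $\bar p_i$. The terms linear in $s$ cancel, and we obtain
$$\sum\frac{(P_+-P_-)^2}{P_0}=4e^{(\kappa-2)^2/2}\sinh\Big(\frac{\iota\kappa^2s^2}2\Big)\le C\kappa^2s^2.$$

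In both cases, $\sum_i\mathbb E\Gamma_i\le Cs^2\min\{n/m,n^2/m^2\}$. By (4.2) and $W\ge1$, with probability at least $0.9-O(1/n)$ the distribution is admissible, the learner receives $n$ examples, and (4.1) holds. Averaging over the prior produces one admissible distribution with the claimed property. ∎

### 4.2 The matching lower bound

**Theorem 4.3 (Lower bound).** There are constants $c,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $M\ge2$,
$$n^*(\varepsilon,M)\ge c\Big(\frac{\log M}\varepsilon+\varepsilon^{-\rho}\Big).$$
This holds for randomized predictors, and even if the law of $X$ is required to have no atoms.

*Proof.* It suffices to bound $n^*$ below by each term separately.

*The first term.* This is the standard aggregation argument. By the Varshamov–Gilbert bound, for large $k$ there are $M$ vectors in $\{\pm1\}^k$ with pairwise Hamming distance at least $k/4$. Take $k$ equally likely cells. For each vector $\sigma$, let $h_\sigma$ equal the centroid of $\Delta$ plus $3\sqrt\varepsilon\,\sigma_i\mathbf e_1$ on cell $i$. Distinct hypotheses are then at distance at least $3\sqrt\varepsilon$.

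Suppose that $\mathbb E[Y|X]=h_\sigma(X)$. The potential $|x|^2/2$ shows that $\operatorname{Reg}(p)\ge\frac12\|p-h_\sigma\|^2$. Regret at most $\varepsilon$ therefore identifies $\sigma$. Any two of the sample laws have relative entropy at most $Cn\varepsilon$. Fano's inequality for large $M$, and Pinsker's inequality for bounded $M$, give $n\ge c\log M/\varepsilon$.

*The second term.* We may assume $\rho>1$. Use the family of Section 4.1, with $r$ determined by $c_1r^{1+\beta}s=2\varepsilon$ and with one of two choices of $s$.

| Choice | $m$ | $\varepsilon m/s^4$ | $\sqrt\varepsilon\,m/s^2$ |
|---|---|---|---|
| $s=s_0r^{1-\beta}$ | $\varepsilon^{-D/2}$ | $\varepsilon^{-(D/2+1-2\beta)}$ | $\varepsilon^{-((D+1)/2-\beta)}$ |
| $s=s_0$ | $\varepsilon^{-D/(1+\beta)}$ | $\varepsilon^{1-D/(1+\beta)}$ | $\varepsilon^{1/2-D/(1+\beta)}$ |

The entries are orders of magnitude. Use the first row if $\rho$ equals the second or third entry of (2.1), and use the second row otherwise. Let $n=\lfloor c\varepsilon^{-\rho}\rfloor$. By the table, for small $c$ the first term on the right of (4.1) is at most $\varepsilon/\mu$.

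The second term of (4.1) is $o(\varepsilon)$. Indeed, $1/n=o(\varepsilon)$ because $\rho>1$. In the first row, $\rho>1$ forces $D>2\beta$, so $s^2/m\asymp\varepsilon^{1-\beta+D/2}=o(\varepsilon)$. In the second row, it forces $D/(1+\beta)>3/2$, so $1/m=o(\varepsilon)$.

For small $\varepsilon$, Lemma 4.2 thus gives an admissible distribution under which $R(\bar p)-R(p)<2\varepsilon/\mu$ with probability at least $1/2$. On that event, Lemma 4.1 gives $\operatorname{Reg}(p)>\varepsilon$. ∎

## 5 Concluding remarks

For curved proper losses, the sample complexity of omniprediction is a sum of two costs. Choosing among the hypotheses costs $\log M/\varepsilon$, as it does for one loss. Not knowing the loss costs $\varepsilon^{-\rho}$, already with two hypotheses. The second cost is the number of samples needed to profit from a miscalibration, which can be far smaller than the number needed to estimate it.

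We leave several questions open. The exact logarithmic factors at the five critical pairs are not determined. Our learner keeps a weight for each element of a net of losses, so it is not computationally efficient in general. It also randomizes on atoms of the feature distribution, and it would be useful to know whether this can be avoided at no cost in the rate. Finally, for all bounded proper losses with $K\ge3$, Corollary 2.3 gives only a lower bound.

## Appendix A. Proof of Lemma 3.2

Take a tensor-product Daubechies system on $\mathbb R^D$ whose functions are $C^1$ and compactly supported, and whose wavelets are orthogonal to affine functions (Daubechies, 1992). The expansion of a continuous function in this system, started at any level, converges uniformly on compact sets.

Consider the level-$j$ scaling functions and wavelets whose supports meet $\Delta$. Normalize each to have supremum norm $1/2$, and multiply it by each coordinate vector. These are the maps $\psi_i$, $i\in\mathcal I_j$. Part (i) follows by scaling. All their supports lie in a fixed cube $\Omega\supseteq\Delta$.

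By Assumption 1, the maps $\nabla\phi-\nabla\phi(0)$ are uniformly bounded on $\Omega$, with uniformly bounded and uniformly $\beta$-Hölder derivatives. The Kolmogorov–Tikhomirov bound states that such a class has, for each $t\in(0,1]$, a supremum-norm $t$-net of log-cardinality at most $Ct^{-D/(1+\beta)}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Take $t=r_{j_0}^{1+\beta}$, and let $\mathcal G$ be such a net chosen within the class. Its elements are $(1+L)$-Lipschitz on $\Delta$, and $\log|\mathcal G|\le Cm_{j_0}$.

Given $\phi$, let $g$ be a nearest net element and put $f=\nabla\phi-\nabla\phi(0)-g$. Expand $f$ starting at level $j_0$. The coefficient of a basis function $\psi_i$ is $\int f\cdot\psi_i\big/\int|\psi_i|^2$.

Since $|f|\le r_{j_0}^{1+\beta}$ on $\Omega$, the scaling coefficients are at most $Cr_{j_0}^{1+\beta}$. On the support of a level-$j$ wavelet, $f$ differs from its first-order Taylor polynomial by at most $Cr_j^{1+\beta}$. The wavelet coefficients are therefore at most $Cr_j^{1+\beta}$. Scaling functions above level $j_0$ receive coefficient zero.

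By bounded overlap, the levels above $J$ sum to at most $Cr_J^{1+\beta}$ on $\Delta$. If $J<j_0$, take $g_{\rm rem}=f$. ∎

## Appendix B. Proof of Proposition 2.4

For $i=0,\dots,n-1$, let $\varrho_i(a)=\min\{1,\max\{0,na-i\}\}$. Apply Lemma 3.1 to the tests $\gamma(h(x)-\varrho_i(a))$, for $h\in H$ and $\gamma\in\{1/4,1/5,\dots,1/(n+3)\}$. Call the result $p_0$. Output $p=\lfloor np_0+U'\rfloor/n$, where $U'$ is a further independent uniform variable. The two uniform variables can be encoded in one.

Fix $t$ and let $i=\lfloor nt\rfloor$. Then $\mathbb P(p>t\mid Z)=\varrho_i(p_0)$, so
$$\mathcal E^t(p,h)=\mathbb E\big[(Y-p_0)(h-\varrho_i(p_0))\big]+\mathbb E\big[(p_0-t)(h-\varrho_i(p_0))\big].$$
The second integrand is nonpositive unless $i/n<p_0<(i+1)/n$, in which case it is at most $1/n$.

Let $\Delta_t=\mathbb E|h-\varrho_i(p_0)|=\mathbb P(\mathbf 1\{p>t\}\ne h)$. By Lemma 3.1, the first term is at most $4\gamma\Delta_t+C\kappa/\gamma$. Choosing $\gamma$ within a factor of two of $\min\{1/4,\sqrt{\kappa/\Delta_t}\}$ proves the first claim.

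If $h$ is the Bayes classifier at $t$, the margin condition gives $\mathcal E^t(p,h)\ge x(\Delta_t-O(x^\alpha))$ for every $x>0$. Optimizing over $x$ yields $\Delta_t=O(\mathcal E^t(p,h)^{\alpha/(1+\alpha)})$. Substituting this into the first claim proves the second. ∎
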